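# The Price of Ignoring the Discount Rate in Fluid Models of n×n Input-Queued Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Squillante and Suk proposed a scheduling policy for the fluid model of an $n\times n$ input-queued switch with discounted linear costs. Their policy does not use the discount rate. We determine how close to optimal any such policy can be, in the worst case over discount rates, positive cost coefficients, initial states, and arrival rates of load at most $1-\varepsilon$. For every fixed $n\ge2$, the best achievable ratio to the optimal cost is $\Theta(\varepsilon^{-1/3})$ as $\varepsilon\to0$. For $n=\varepsilon^{-\nu+o(1)}\ge 2$ it is $\varepsilon^{-\alpha(\nu)+o(1)}$, where

$$\alpha(\nu)=\sup_{m=2,3,\dots}\min\Big\{\frac{m-1}{m},\ \frac{1+\nu}{m+1}\Big\}.$$

This exponent rises from $1/3$ towards $1$ through infinitely many alternating ramps and plateaus. In particular, the optimality theorem stated for the policy of Lu, Squillante and Suk fails. No policy that ignores the discount rate can recover it, even up to a factor independent of the load.

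## 1 Introduction

An input-queued switch keeps a queue for every pair of an input port and an output port, and serves a matching of these queues at each instant. It is a standard model for routers and data-center fabrics. It is also one of the simplest systems in which each job needs two resources at once.

Max-weight scheduling achieves the full capacity region of the switch [15, 4]. When all ports are saturated, its queue lengths have the optimal order in heavy traffic [12], and the same holds for a cost-weighted variant [9]. The joint scaling in load and switch size is still under study [1]. For transient objectives, there are structural results on the $2\times2$ switch [10] and near-optimality results for the total backlog of certain critically loaded fluid models [14].

Lu, Squillante and Suk [11] study the $n\times n$ fluid model with linear costs discounted at rate $\beta$. Their policy solves a flow maximization problem at each state, and their Theorem 3.8 asserts that it is optimal. As they point out, the policy does not depend on $\beta$. This is an attractive feature, because arrival rates and backlogs can be measured, whereas a discount rate is a modeling choice.

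In this paper, we ask how good a policy with this feature can be. The policy may know the arrival rates, the costs and the whole state, and may use unlimited computation. It must only produce a single trajectory, which is compared with the optimum for every $\beta$. We call the best worst-case ratio the *price of ignoring the discount rate*.

At load $1-\varepsilon$, we show that the price has exact order $\varepsilon^{-1/3}$ for each fixed $n\ge2$. We then find its exponent for every polynomial growth rate of $n$. The exponent increases until $n\approx\varepsilon^{-1/2}$ and stays at $1/2$ until $n\approx\varepsilon^{-1}$. It then increases to a plateau at $2/3$, then to one at $3/4$, and so on. The price never exceeds $12/\varepsilon$, and its exponent is $1$ exactly when $n$ is superpolynomial in $1/\varepsilon$. With equal cost coefficients the price is at most $2$, so the phenomenon comes from the general linear costs considered in [11].

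The lower bounds use the following mechanism. Draining an expensive queue quickly pushes backlog onto a nearly saturated port. In a large switch, this backlog can be moved repeatedly to cheaper queues, which postpones its cost but concentrates it on ever fewer ports. We offer the scheduler several such chains, each good for one horizon and bad for the next. The upper bounds show that every obstruction gives rise to a sequence of conflicting horizons of this kind.

The closest earlier work concerns trajectories that are optimal at all times simultaneously. Chen and Yao [3] study when myopic control of a fluid network has this property, and Meyn [13] studies it through workload relaxations. Fleischer and Sethuraman [6] approximate the optimal control of fluid networks for one given objective. For flows over time, constant-factor approximations that hold for all horizons are known [7]. We know of no earlier quantitative bounds on the loss across discount rates in switches.

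Two of our ingredients have clear precedents. Geometric time scales and doubling are standard in latency and completion-time problems [2, 8]. Trapping misplaced backlog behind a saturating stream appears in the online lower bound of Dinitz and Moseley [5]. There the future arrivals are unknown, whereas here they are constant and known.

Section 2 describes the model. Section 3 states the results and gives the constructions. Section 4 contains the proofs, and Section 5 concludes.

## 2 Mathematical Models

We first fix notation, then recall the fluid model, and finally define the price.

### 2.1 Technical Preliminaries

Let $\mathbb J=[n]\times[n]$ be the set of queues. Queue $\rho=(i,j)$ joins two *ports*, input $i$ and output $j$, and $\mathbf 1_\rho$ denotes its unit vector. For $z\in\mathbb R_+^{\mathbb J}$, the *workload* $W_p(z)$ of port $p$ is the sum of $z(\rho)$ over the queues at $p$. Put $\|z\|=\max_pW_p(z)$. Then

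$$\|z\|\le\|z\|_1\le n\|z\|,\qquad \sum_pW_p(z)=2\|z\|_1 .$$

Inequalities, minima and maxima of vectors are coordinatewise.

### 2.2 Fluid Models

Fix $\varepsilon\in(0,1)$ and arrival rates $\lambda\in\mathbb R_+^{\mathbb J}$ with load $\|\lambda\|\le1-\varepsilon$. The *slack* of port $p$ is $s_p=1-W_p(\lambda)\ge\varepsilon$. A *trajectory* is a path

$$q_t=q_0+\lambda t-\int_0^tx_u\,du\ \ge 0,\qquad\text{where } x_u\ge0,\ \ \|x_u\|\le1 .$$

By the Birkhoff–von Neumann theorem, the permitted service rates $x_u$ are the convex combinations of matchings. This is therefore the model of [11].

A state $z'\ge0$ is *reachable from $z$ in time $\tau$* if

$$z'\le z+\tau\lambda\qquad\text{and}\qquad W_p(z')\ge W_p(z)-\tau s_p\ \text{ for all }p. \tag{1}$$

These inequalities say that the required service $z+\tau\lambda-z'$ is nonnegative and has norm at most $\tau$. Hence a nonnegative path is a trajectory exactly when $q_t$ is reachable from $q_u$ in time $t-u$ for all $u<t$.

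Whenever (1) holds, one can move from $z$ to $z'$ along the straight segment. In particular, one can *wait* at any state, and one can empty $z$ linearly in time $\|z\|/\varepsilon$.

**Proposition 2.1.**

(a) *(Domination.) If $q$ is a trajectory and $0\le z\le q_0$, there is a trajectory $q'$ from $z$ with $q'_t\le q_t$ for all $t$.*

(b) *(Time sharing.) Let $q^k$ be finitely many trajectories. Let $\varphi_k$ be nondecreasing Lipschitz functions with $\varphi_k(0)=0$ and $\sum_k\dot\varphi_k\le1$ almost everywhere. Then $\sum_kq^k_{\varphi_k(t)}$ is a trajectory.*

(c) *(Pruning.) Suppose $y'$ is reachable from $y$ in time $\tau$, and $0\le z\le y$. Then some $z'\le y'$ with $\|z'\|_1\le2\|z\|_1$ is reachable from $z$ in time $\tau$.*

### 2.3 Discount-Independent Control Problems

An *instance* consists of $\lambda$, strictly positive costs $c$, and an initial state $q_0\ne0$. For a trajectory $q$, let

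$$J_\beta(q)=\int_0^\infty e^{-\beta t}\,c\cdot q_t\,dt,\qquad C_T(q)=\int_0^Tc\cdot q_t\,dt .$$

Let $J^*_\beta$ be the infimum of $J_\beta$ over trajectories from $q_0$. Let $V_z(T)$ be the minimum of $C_T$ over trajectories from $z$, which is attained by the Arzelà–Ascoli theorem. We write $V=V_{q_0}$.

The function $V_z(T)$ is nondecreasing in $T$ and, by domination, in $z$. Slowing a trajectory down shows that $V_z(T)/T$ is nonincreasing in $T$. The rescaling $q_t\mapsto\theta q_{t/\theta}$ gives $V_{\theta z}(\theta T)=\theta^2V_z(T)$.

**Definition 2.2.** The *price* of an instance and its finite-horizon counterpart are

$$\Pi=\inf_q\sup_{\beta>0}\frac{J_\beta(q)}{J_\beta^*},\qquad \Gamma=\inf_q\sup_{T>0}\frac{C_T(q)}{V(T)},$$

where $q$ ranges over trajectories from $q_0$. Let $\Pi(n,\varepsilon)$ be the supremum of $\Pi$ over $n\times n$ instances with load at most $1-\varepsilon$.

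Lower bounds on $\Pi$ also apply to randomized policies, because the mean of a random trajectory is a trajectory. Adding unused ports shows that $\Pi(n,\varepsilon)$ is nondecreasing in $n$. The next proposition lets us work with horizons throughout.

**Proposition 2.3.** *Every instance satisfies $\Gamma/4\le\Pi\le\Gamma$.*

## 3 The Price of Ignoring the Discount Rate

We state the main theorems, and then the constructions behind their lower and upper bounds.

### 3.1 Main Results

**Theorem 3.1.** *For each $n\ge2$ there is a constant $L_n$ such that, for all $0<\varepsilon\le1/8$,*

$$\tfrac1{64}\,\varepsilon^{-1/3}\le\Pi(n,\varepsilon)\le L_n\,\varepsilon^{-1/3}.$$

**Theorem 3.2.** *Let $\varepsilon\to0$, and let $n=n(\varepsilon)\ge2$ satisfy $\log n/\log(1/\varepsilon)\to\nu\in[0,\infty]$. Then*

$$\frac{\log\Pi(n,\varepsilon)}{\log(1/\varepsilon)}\ \longrightarrow\ \alpha(\nu)=\sup_{m=2,3,\dots}\min\Big\{\frac{m-1}{m},\ \frac{1+\nu}{m+1}\Big\}.$$

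We have $\alpha(\nu)<1$ for finite $\nu$, and $\alpha(\infty)=1$. The first pieces of $\alpha$ are as follows.

| $\nu$ | $[0,\frac12]$ | $[\frac12,1]$ | $[1,\frac53]$ | $[\frac53,\frac73]$ | $[\frac73,\frac{11}4]$ | $[\frac{11}4,\frac72]$ |
|---|---|---|---|---|---|---|
| $\alpha(\nu)$ | $\frac{1+\nu}3$ | $\frac12$ | $\frac{1+\nu}4$ | $\frac23$ | $\frac{1+\nu}5$ | $\frac34$ |

Two further bounds hold for switches of any size.

**Proposition 3.3.** *Every instance with load at most $1-\varepsilon$ satisfies $\Gamma\le\min\{12/\varepsilon,\ 2c_{\max}/c_{\min}\}$.*

### 3.2 Hard Instances

**A $2\times2$ instance.** For $\varepsilon\le1/8$, put $R=\varepsilon^{-1/3}$ and

$$\lambda=\begin{pmatrix}1-\frac1R&\frac1R-\varepsilon\\0&0\end{pmatrix},\qquad c=\begin{pmatrix}\frac1R&\frac1R\\1&\frac1R\end{pmatrix},\qquad q_0=\begin{pmatrix}0&0\\1&0\end{pmatrix}. \tag{2}$$

Rows are inputs. Output 1 has slack $1/R$, and input 1 has slack $\varepsilon$.

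**Proposition 3.4.** *Instance (2) has $\Gamma\ge R/16$.*

Here $c_{\max}/c_{\min}=R$, so the linear dependence on the cost ratio in Proposition 3.3 is also tight.

**Tree instances.** Fix integers $m\ge2$ and $a\ge1$, and let $K\ge2$ be a power of two. Set

$$r=(m-1)a,\qquad g=K^a,\qquad R=K^r,\qquad v_i=g^{i-1},\qquad H_i=R^iv_i\quad(i\in[m]).$$

Thus $v_1=1$ and $v_m=R$. Assume that $\varepsilon gR\le1$, or equivalently $R\le\varepsilon^{-(m-1)/m}$.

Form a tree with a root and with nodes $u=(i,S)$, where $i\in[m-1]$ and $\emptyset\ne S\subseteq[ir]$. Such a node has *family* $i$ and *level* $j(u)=\max S$. Its parent $u^-$ is obtained by deleting $\max S$ from $S$, and is the root when $|S|=1$. The root has level $0$. The number $D$ of nodes, including the root, depends only on $m$ and $a$.

For a node $u$ of family $i$, define

$$\tau_u=v_iK^{j(u)},\qquad w_u=\min\{2^k:\ k\in\mathbb Z_+,\ 2^k\ge\varepsilon gR\,\tau_u\}.$$

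Put $w_{\rm root}=1$. Then $w_{u^-}\le w_u\le\tau_u$ for every non-root $u$, and

$$N:=\max_uw_u\le2\max\{1,\varepsilon R^{m+1}\}.$$

For each node $u$, split $[N]$ into consecutive blocks of length $w_u$, and give $u$ one port per block. These *tree ports* are outputs at even depth and inputs at odd depth. There are three kinds of queues.

1. **Links.** For each non-root $u$, join every port of $u^-$ to the port of $u$ whose block contains its own. These are the *links of $u$*. Each is initially empty, has cost $K^{-j(u)}$, and has arrival rate $w_{u^-}/(2D\tau_u)$.
2. **Sources.** Join each of the $N$ root ports to its own new input. This queue has cost $1$, initial content $1$, and no arrivals.
3. **Padding.** Join each tree port to its own new port by an initially empty queue of cost $1$. Choose its arrival rate so that root ports have slack $1/R$ and all other tree ports have slack $\varepsilon$.

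The links of any one node put load at most $1/(2D)$ on any port. So the padding rates are nonnegative, and the overall load is at most $1-\varepsilon$. All remaining queues have cost $1$, no arrivals and no initial content. At most $3DN$ ports are used.

**Proposition 3.5.** *There is a constant $L=L(m,a)$ such that, whenever $R\le\varepsilon^{-(m-1)/m}$, the tree instance uses at most $L\max\{1,\varepsilon R^{m+1}\}$ ports and has $\Gamma\ge R^{1-1/r}/L$.*

### 3.3 Critical Horizons

For the upper bounds, we follow a nearly optimal trajectory for one carefully chosen horizon and then empty the switch. This requires control of the backlog left at that horizon.

Call $z\neq0$ a *unit state* if $\|z\|\le1$. When treating a unit state, we rescale $c$ so that $c\cdot z=1$, and put

$$B(T)=\max\{\min\{T,1\},\ V_z(T)\}.$$

Both $B(T)$ and $T/B(T)$ are nondecreasing, so $B$ is continuous. Also $B(1)=1$.

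**Definition 3.6.** Given $\lambda$, $c$ and $\varepsilon$, a pair $A,M\ge1$ is *valid* if the following holds. For every unit state $z$ and every $T\in[1,M/\varepsilon]$, there is a trajectory segment from $z$ such that:

- it lasts at most $T$;
- its cost rate $c\cdot q_t$ never exceeds $1$, and its total cost is at most $AB(T)$;
- its final state $y$ satisfies $c\cdot y\le AB(T)/T$ and $\|y\|\le M$.

**Proposition 3.7.** *Let $d=\lceil\sqrt{\log_2(n/\varepsilon)}\,\rceil$. At load at most $1-\varepsilon$, both of the following pairs $(A,M)$ are valid:*

$$\text{(i)}\ \ (d\,2^{d+1},\ 2^dn),\qquad\qquad\text{(ii)}\ \ (18^{n^2},\ 18^{n^2}n).$$

For a valid pair, define

$$F=M/\varepsilon,\qquad \Psi=\sup_{m\ge2}\min\{\varepsilon^{-(m-1)/m},\,F^{1/(m+1)}\},\qquad G=\lceil\log_2F\rceil+2 .$$

Note that $1<\Psi\le F^{1/3}$ and $G\ge3$.

**Proposition 3.8.** *Let $(A,M)$ be valid. From every unit state there is a trajectory $f$, equal to zero from time $2F$ on, such that*

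$$C_H(f)\le3A\Psi\,B(\min\{H,F\})\qquad\text{for all }H>0 .$$

A general initial state is handled by splitting it according to time scale.

**Proposition 3.9.** *If $(A,M)$ is valid, then $\Gamma\le20AG^2\Psi$ for every initial state.*

### 3.4 Relationship with the Flow-Maximization Policy

At each update, Algorithm 4 of [11] maximizes $c\cdot x$ over the admissible service rates. On instance (2), it serves queue $(2,1)$ at rate $1$ until time $1$. This leaves workload $1-1/R$ at input 1, which can then fall at rate at most $R^{-3}$. The undiscounted cost is therefore at least $(R-1)^2/2$.

Draining queue $(2,1)$ at rate $1/R$, while keeping the other queues empty, costs only $R/2$. For $R=10$ these two values are $40.5$ and $5$. By monotone convergence, the gap persists for all small $\beta>0$.

Thus Theorem 3.8 of [11] does not hold as stated. The costate in its proof is defined separately on each interval between updates and tends to zero at the end of each interval. It is in general discontinuous, whereas the sufficient condition being applied [11, Proposition 2.4] requires continuity. Our proofs use no result of [11].

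## 4 Proofs of Main Results

We prove the propositions in order and then deduce the two theorems.

### 4.1 Proof of Proposition 2.1

(a) Let $h_t=\min\{q_0-z,\ \min_{u\le t}q_u\}$ and $q'=q-h$. Then $q'_0=z$ and $0\le q'\le q$. Since $h$ is nonincreasing, $q'$ inherits the workload inequalities in (1). For almost every $t$, the derivative of $q'_t(\rho)$ is either $\dot q_t(\rho)$ or $0$, so it is at most $\lambda(\rho)$.

(b) For $u<t$, sum the inequalities (1) for the trajectories $q^k$ over the intervals $[\varphi_k(u),\varphi_k(t)]$. These intervals have total length at most $t-u$, and (1) is preserved when $\tau$ increases.

(c) The state $\min\{y',z+\tau\lambda\}$ is reachable from $z$ in time $\tau$. Indeed, it requires service $(z+\tau\lambda-y')^+\le y+\tau\lambda-y'$.

Among the states below $y'$ that are reachable from $z$ in time $\tau$, choose $z'$ of least $1$-norm. Every queue with $z'(\rho)>0$ has a port at which $W_p(z')=W_p(z)-\tau s_p$, since otherwise $z'(\rho)$ could be decreased. Summing over these ports gives $\|z'\|_1\le\sum_pW_p(z)=2\|z\|_1$. ∎

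### 4.2 Proof of Proposition 2.3

By Fubini's theorem, $J_\beta(q)=\int_0^\infty\beta e^{-\beta T}C_T(q)\,dT$. A ratio that holds for all horizons therefore holds for all discount rates, and $\Pi\le\Gamma$.

Conversely, $J_{1/T}(q)\ge C_T(q)/e$ for every $q$. Follow an optimal trajectory for horizon $T$ until its cheapest state in $[0,T]$, and wait there forever. This costs at most $V(T)$ on $[0,T]$, and its cost rate afterwards is at most $V(T)/T$. Hence $J^*_{1/T}\le(1+1/e)V(T)$, and $\Gamma\le(e+1)\Pi\le4\Pi$. ∎

### 4.3 Proof of Proposition 3.3

Rescaling $q_0$ does not change $\Gamma$. We may therefore assume that all positive entries of $q_0$ are at least $2$. The following lemma is a version of the usual doubling argument [2, 8].

**Lemma 4.1.** *Under this normalization, there is a finite decomposition $q_0=\sum_{k\ge0}z^k$ with $z^k\ge0$ and $\|z^k\|\le2^k$, such that*

$$E(H):=\sum_k\min\{H,2^k\}\,c\cdot z^k\le6V(H)\qquad\text{for all }H>0 .$$

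*Proof.* Define the nonincreasing function

$$\ell(t)=\min\{c\cdot(q_0-y):\ 0\le y\le q_0,\ \|y\|\le t\}.$$

Taking $y=\min\{q_0,\int_0^tx_u\,du\}$ shows that every trajectory has $c\cdot q_t\ge\ell(t)$. Thus $V(H)\ge\int_0^H\ell$.

Let $y^k$ attain $\ell(2^k)$. Put $\bar y^k=\max_{j\le k}y^j$, $\bar y^{-1}=0$, and $z^k=\bar y^k-\bar y^{k-1}$. Then $0\le z^k\le y^k$, and $\bar y^k=q_0$ for large $k$. Moreover,

$$\sum_{j\ge k}c\cdot z^j\le\ell(2^{k-1})\quad(k\ge1),\qquad c\cdot z^0\le\tfrac12\,c\cdot q_0\le\ell(1).$$

A term of $E(H)$ with $2^k\le H$ is at most $2^k\ell(2^{k-1})\le4\int_{2^{k-2}}^{2^{k-1}}\ell$. These terms total at most $4V(H)$.

The remaining terms total at most $H\ell(H/2)$ if $H\ge1$, and at most $2H\ell(H)$ if $H<1$. Both quantities are at most $2V(H)$. ∎

Now empty the pieces $z^0,z^1,\dots$ linearly, one after another. Piece $k$ is gone by time $2^{k+1}/\varepsilon$. Hence $C_H\le2E(H)/\varepsilon\le12V(H)/\varepsilon$.

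For the second bound, put $T_p=W_p(q_0)/s_p$. Drain each nonempty queue linearly, over a time equal to the larger of the values $T_p$ at its two ports. The workload at $p$ falls at rate at most $s_p$, so this is a trajectory $q$. Charging each queue to the port that determines its draining time gives

$$\|q_t\|_1\le\sum_p\big(W_p(q_0)-s_pt\big)^+\le2\|q'_t\|_1$$

for every trajectory $q'$ from $q_0$. Hence $\Gamma\le2c_{\max}/c_{\min}$. ∎

### 4.4 Proof of Proposition 3.4

The state $(1-1/R)\mathbf 1_{(1,1)}$ is reachable in time $1$. Moving there and waiting gives $V(R)\le2$. The zero state is reachable in time $R$, which gives $V(R^3)\le R/2$.

Let $q$ be any trajectory. If $q_t(2,1)\ge1/2$ throughout $[0,R/4]$, then $C_R(q)\ge R/8\ge(R/16)V(R)$.

Otherwise $q_t(2,1)<1/2$ at some time $t\le R/4$. Output 1 still has workload at least $3/4$, so $q_t(1,1)\ge1/4$. The workload of input 1 at time $t+u$ is then at least $1/4-\varepsilon u$. Since $t+1/(4\varepsilon)\le R^3$,

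$$C_{R^3}(q)\ge\frac1R\cdot\frac1{32\varepsilon}=\frac{R^2}{32}\ge\frac R{16}\,V(R^3).\qquad∎$$

### 4.5 Proof of Proposition 3.5

The number of ports was bounded in the construction. We show that each horizon $H_i$ admits a cheap trajectory, and that no trajectory is cheap for all of them.

**Lemma 4.2.** *For each $i\in[m]$, we have $V(H_i)\le3D^2K\,Nv_i$.*

*Proof.* The zero state is reachable in time $R=v_m$ at cost $NR/2$. This settles the case $i=m$.

Let $i<m$ and $y^0=q_0$. For $j\in[ir]$, let $y^j$ be the state in which every link of every node $u$ of family $i$ and level $j$ holds $w_{u^-}$, and all other queues are empty. There are $2^{j-1}$ such nodes, and the links of each hold $N$ in total. Hence $c\cdot y^j=2^{j-1}K^{-j}N$.

The root, and each node of family $i$ with level below $j$, has exactly one child of family $i$ and level $j$. So in $y^j$, a port of a node $u$ has workload exactly $w_u$ if $u$ is the root or has family $i$ and level at most $j$. All other ports have workload zero.

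Consequently no workload decreases from $y^{j-1}$ to $y^j$, except at the source inputs when $j=1$. Those inputs have workload $1$ and slack $1$. In time $2Dv_iK^j$, each link of family $i$ and level $j$ receives exactly the fluid that it holds in $y^j$. By (1), $y^j$ is reachable from $y^{j-1}$ in this time.

The cost rate on this segment is at most $2^{j-1}K^{1-j}N$, so the segment costs at most $2^jDKNv_i$. Waiting at $y^{ir}$ for time $H_i$ costs $2^{ir-1}Nv_i$. Summing these costs and using $2^{ir}\le D$ proves the lemma. ∎

**Lemma 4.3.** *For every trajectory $q$ from $q_0$, there is $i\in[m]$ with*

$$C_{H_i}(q)\ge\tfrac18(4D)^{-2mr}R\,Nv_i .$$

*Proof.* Let $Y_u(t)$ be the total workload of the ports of $u$ at time $t$, divided by $N$. Put $P_{\rm root}=R$, and $P_u=gR\tau_u$ for the other nodes. Then $Y_u$ falls at rate at most $1/P_u$. For a non-root node, this holds because its $N/w_u$ ports each have slack $\varepsilon$, and $\varepsilon/w_u\le1/P_u$.

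We descend the tree, maintaining a node $u$, a time $t$ and a number $\eta\le1$ with $Y_u(t)\ge\eta$. Start at the root with $t=0$ and $\eta=1$. On the interval $I=[t,\,t+\eta P_u/2]$ we have $Y_u\ge\eta/2$.

Suppose that at some time $t'\in I$ the links of the children of $u$ hold at least $\eta N/4$ in total. Then some child $u'$ has $Y_{u'}(t')\ge\eta/(4D)$, and we continue from $(u',t',\eta/(4D))$. If there is no such time, we stop. We stop at a leaf at the latest, so $\eta\ge(4D)^{-mr}$ throughout.

At the final node $u$, the queues at its ports other than its children's links hold at least $\eta N/4$ during all of $I$. These queues are links of $u$, sources or padding, so each has cost at least $K^{-j(u)}$. The cost incurred during $I$ is therefore at least

$$\tfrac18\,\eta^2N\,P_uK^{-j(u)} .$$

The numbers $P_u$ at least double at each step of the descent, so $I$ ends by time $P_u$.

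If $u$ is the root, then $P_u=H_1$ and $P_uK^{-j(u)}=Rv_1$. If $u$ has family $i$, then $P_u\le gRv_iR^i=H_{i+1}$ and $P_uK^{-j(u)}=Rv_{i+1}$. The lemma follows in both cases. ∎

Together, the lemmas give $\Gamma\ge R/(LK)$ for a constant $L=L(m,a)$. Since $K=R^{1/r}$, this proves Proposition 3.5. ∎

### 4.6 Proof of Proposition 3.7

**(i)** Put $K=(M/\varepsilon)^{1/d}=2(n/\varepsilon)^{1/d}\le2^{d+1}$. For $0\le j\le d$, let $u_j=\min\{K^j,T\}$, so that $u_0=1$ and $u_d=T$.

Let $q$ be optimal from $z$ for horizon $T$. Set $t_0=0$, and for $j\ge1$ let $t_j$ be the earliest minimizer of $c\cdot q_t$ on $[0,u_j]$. The times $t_j$ are nondecreasing. The values $b_j=c\cdot q_{t_j}$ are nonincreasing, and $b_j\le\min\{1,B(T)/u_j\}$ for all $j\ge0$.

Starting from $y^0=z$, apply pruning $d$ times. This gives states $y^j\le q_{t_j}$ with $\|y^j\|_1\le2^jn$, each reachable from its predecessor in time $t_j-t_{j-1}$. Join them by straight segments.

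Segment $j$ has cost rate at most $b_{j-1}\le1$, and so costs at most $b_{j-1}u_j\le KB(T)$. The total cost is at most $dKB(T)$. The final state satisfies $c\cdot y^d\le B(T)/T$ and $\|y^d\|\le2^dn$.

**(ii)** Order the queues by nondecreasing cost. We prove the following claim by induction on $k$.

*For every $z$ supported on the first $k$ queues and every $T>0$, there is a trajectory $f$ from $z$ such that $C_T(f)\le18^kV_z(T)$ and, for all $t$,*

$$c\cdot f_t\le c\cdot z,\qquad \|f_t\|_1\le18^k\|z\|_1 .$$

The case $k=0$ is trivial. For the induction step, put $b=18^{k-1}$.

First suppose that $z=w\mathbf 1_\rho$, where $\rho$ is the $k$-th queue and $w>0$. Let $q$ be optimal from $z$ for horizon $T$. If $c\cdot q_t>c\cdot z/2$ throughout $[0,T]$, then waiting at $z$ costs at most $2V_z(T)$.

Otherwise let $\tau\le T$ be the first time at which $c\cdot q_\tau=c\cdot z/2$. Then

$$\tau\,c\cdot z\le2V_z(T),\qquad V_{q_\tau}(T)\le V_z(T).$$

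For the second inequality, wait at $q_\tau$ until time $\tau$ and then follow $q$.

By pruning, some $y\le q_\tau$ with $\|y\|_1\le2w$ is reachable from $z$ in time $\tau$. Let $y'$ be its restriction to the first $k-1$ queues. Since $c\cdot y\le c(\rho)w/2$, the discarded entries sum to at most $w/2$. Hence $2y'\le2\tau\lambda$, and at both ports $p$ of $\rho$,

$$W_p(2y')\ge2\,(w-\tau s_p-w/2)=w-2\tau s_p .$$

So $2y'$ is reachable from $z$ in time $2\tau$. Also $c\cdot 2y'\le c\cdot z$, so the segment from $z$ to $2y'$ costs at most $4V_z(T)$.

Continue from $2y'$ by the induction hypothesis. Up to horizon $T$, this adds at most

$$bV_{2y'}(T)=4bV_{y'}(T/2)\le4bV_z(T).$$

In either case, we have a trajectory with $C_T\le8bV_z(T)$, cost rate at most $c\cdot z$, and $1$-norm at most $4bw$.

For a general $z$, separate the $k$-th queue from the first $k-1$, and run the two resulting trajectories at half speed each. Then $C_T\le2(8b+b)V_z(T)=18^kV_z(T)$, and the other two bounds hold as well. This proves the claim.

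Finally, take $k=n^2$ and stop $f$ at its cheapest state in $[0,T]$. A unit state has $\|z\|_1\le n$, so the resulting segment satisfies Definition 3.6. ∎

### 4.7 Proof of Proposition 3.8

For $T\in[1,F]$, let $f^T$ follow the segment of Definition 3.6 and then empty its final state $y$ linearly. We have $\|y\|\le\min\{M,1+T\}$, so emptying takes time at most $\min\{F,2T/\varepsilon\}$.

Thus $f^T$ is zero from time $2F$ on, and its cost rate never exceeds $1$. Writing $H'=\min\{H,F\}$, we obtain

$$C_H(f^T)\le\min\Big\{2H',\ AB(T)+\frac{AB(T)}T\min\{H',2T/\varepsilon\}\Big\}\le3A\,U(T,H'),$$

where

$$U(T,H)=\min\Big\{H,\ B(T)\max\big\{1,\min\{H/T,\,1/\varepsilon\}\big\}\Big\}.$$

The proposition now follows from the next lemma, which is the source of the formula for $\alpha$.

**Lemma 4.4.** *There is a critical horizon: a value $T\in[1,F]$ such that $U(T,H)\le\Psi B(H)$ for all $H\in(0,F]$.*

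*Proof.* If $F\le\Psi B(F)$, then $H\le\Psi B(H)$ for all $H\le F$, and every $T$ is critical. Otherwise, by continuity, there is $T_1\in(1,F)$ with $T_1=\Psi B(T_1)$.

Suppose that no horizon is critical. We construct $T_1<T_2<\cdots\le F$, continuing as long as $B(T_i)\le\Psi B(T_1)$.

Given such a $T_i$, choose $H\le F$ with $U(T_i,H)>\Psi B(H)$. Then $H>\Psi B(H)$, so $H>T_1$. This gives $B(T_i)\le\Psi B(T_1)\le\Psi B(H)$. The maximum in $U(T_i,H)$ therefore exceeds $1$, so $H>T_i$ and

$$B(T_i)\min\{H/T_i,\,1/\varepsilon\}>\Psi B(H).$$

Setting $T_{i+1}=H$, we get

$$\frac{T_{i+1}}{B(T_{i+1})}>\Psi\,\frac{T_i}{B(T_i)},\qquad\quad \frac{B(T_{i+1})}{B(T_i)}<\frac1{\varepsilon\Psi}. \tag{3}$$

The first inequality in (3) gives $\Psi^i\le T_i/B(T_i)\le F$. Since $\Psi>1$, the construction stops at some $m\ge2$, with $B(T_m)>\Psi B(T_1)\ge\Psi$. Hence

$$F\ge T_m\ge\Psi^mB(T_m)>\Psi^{m+1}.$$

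The second inequality in (3) gives

$$\Psi<B(T_m)/B(T_1)<(\varepsilon\Psi)^{-(m-1)}.$$

Thus $\Psi<\min\{\varepsilon^{-(m-1)/m},F^{1/(m+1)}\}$, which contradicts the definition of $\Psi$. ∎

### 4.8 Proof of Proposition 3.9

Normalize and decompose $q_0$ as in Lemma 4.1, discarding zero pieces. Apply Proposition 3.8 to $2^{-k}z^k$ and undo the rescalings. This yields a trajectory $f^k$ from $z^k$ that is zero from time $2^{k+1}F$ on. For every $H>0$, it satisfies

$$C_H(f^k)\le3A\Psi\big(\min\{H,2^k\}\,c\cdot z^k+V_{z^k}(h_k)\big),\qquad h_k=\min\{H,2^kF\}. \tag{4}$$

We first bound the sum of the terms $V_{z^k}(h_k)$. Fix $H$, and let $q$ be optimal from $q_0$ for horizon $H$. If $2^k\ge H$, waiting gives $V_{z^k}(h_k)\le H\,c\cdot z^k$.

If $2^k<H$, let $\sigma$ minimize $c\cdot q_t$ on $[2^{k-1},2^k]$. By pruning, a state below $q_\sigma$ is reachable from $z^k$ in time $\sigma$. The straight segment to it costs at most $2^{k-1}(c\cdot z^k+c\cdot q_\sigma)$. By domination, we can stay below $q$ afterwards. Therefore

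$$V_{z^k}(h_k)\le2^k\,c\cdot z^k+2\int_{2^{k-1}}^{h_k}c\cdot q_t\,dt .$$

Each $t$ lies in at most $G$ of the intervals $[2^{k-1},2^kF]$. Summing over $k$ gives

$$\sum_kV_{z^k}(h_k)\le E(H)+2G\,V(H). \tag{5}$$

Now combine the pieces into one path, independent of $H$:

$$f_t=\sum_kf^k_{\varphi_k(t)},\qquad\varphi_k(t)=\min\big\{(t/G-2^k)^+,\ 2^{k+1}F\big\}.$$

The slope of $\varphi_k$ is $0$ or $1/G$. It is $1/G$ only when $2^k<t/G<2^{k+G}$, which holds for at most $G$ values of $k$. By time sharing, $f$ is a trajectory from $q_0$.

Piece $k$ waits until time $G2^k$ and then follows $f^k$ at speed $1/G$. By (4), (5), Lemma 4.1 and $G\ge3$,

$$C_H(f)\le G\Big(E(H)+\sum_kC_H(f^k)\Big)\le G\big(6+3A\Psi(12+2G)\big)V(H)\le20AG^2\Psi\,V(H).\qquad∎$$

### 4.9 Proof of Theorem 3.1

The lower bound follows from Propositions 2.3 and 3.4.

For the upper bound, use pair (ii) of Proposition 3.7, which depends only on $n$. A single queue drains at rate at most $1$. For the unit state $z=\mathbf 1_\rho$, this gives $V_z(H)\ge\min\{H,1\}/2$, and hence $B\le2V_z$.

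Proposition 3.8 and rescaling now give, for each nonempty queue $\rho$, a trajectory $f^\rho$ from $q_0(\rho)\mathbf 1_\rho$ with

$$C_H(f^\rho)\le6A\Psi\,V_{q_0(\rho)\mathbf 1_\rho}(H)\le6A\,(M/\varepsilon)^{1/3}\,V(H)\qquad\text{for all }H>0 .$$

Run these at most $n^2$ trajectories at speed $n^{-2}$ each. Then $\Pi\le\Gamma\le6n^4AM^{1/3}\varepsilon^{-1/3}$. ∎

### 4.10 Proof of Theorem 3.2

*Upper bound.* For $\nu=\infty$, use Propositions 2.3 and 3.3.

For finite $\nu$, use pair (i) of Proposition 3.7. Here $d=O(\sqrt{\log(1/\varepsilon)})$, so $AG^2=\varepsilon^{-o(1)}$ and $\nu':=\log M/\log(1/\varepsilon)\to\nu$. By definition, $\Psi=\varepsilon^{-\alpha(\nu')}$. The function $\alpha$ is a supremum of $\frac13$-Lipschitz functions, so $\alpha(\nu')\to\alpha(\nu)$. Propositions 2.3 and 3.9 give $\Pi(n,\varepsilon)\le\varepsilon^{-\alpha(\nu)-o(1)}$.

*Lower bound.* For $\nu=0$, use Theorem 3.1 and $\alpha(0)=1/3$.

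For $\nu\in(0,\infty]$, fix $m\ge2$, $a\ge1$ and

$$0<\gamma<\min\Big\{\frac{m-1}m,\ \frac{1+\nu}{m+1}\Big\}.$$

With $r=(m-1)a$, let $K$ be the largest power of two such that $R=K^r\le\varepsilon^{-\gamma}$. For small $\varepsilon$ we have $K\ge2$, $R=\Theta(\varepsilon^{-\gamma})$ and $R\le\varepsilon^{-(m-1)/m}$.

Since $\max\{0,(m+1)\gamma-1\}<\nu$, we also have $\max\{1,\varepsilon R^{m+1}\}=o(n)$. The tree instance therefore fits in an $n\times n$ switch for small $\varepsilon$. Propositions 2.3 and 3.5 give

$$\liminf_{\varepsilon\to0}\frac{\log\Pi(n,\varepsilon)}{\log(1/\varepsilon)}\ge\gamma\Big(1-\frac1{(m-1)a}\Big).$$

Taking the supremum over $a$, $\gamma$ and $m$ completes the proof. ∎

## 5 Conclusions

We determined the worst-case loss from scheduling a fluid input-queued switch with linear costs without using the discount rate. At load $1-\varepsilon$, it has order $\varepsilon^{-1/3}$ for each fixed $n\ge2$, and exponent $\alpha(\nu)$ when $n$ grows like $\varepsilon^{-\nu}$. The ramp and plateau indexed by $m$ arise from a conflict among $m$ horizons. Any policy that is within a constant factor of optimal for all loads and all linear costs must therefore take the discount rate as an input.

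Our upper bounds establish the existence of trajectories, and we make no claim about computing them efficiently. The subpolynomial factor in Theorem 3.2 and the best constant $L_n$ in Theorem 3.1 remain open.
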